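\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathrm F}
\newcommand{\jj}{\mathsf j}
\newcommand{\CRB}{\mathrm{CRB}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{The Cram\'er--Rao Bound Governs the Global Landscape of\\ Multi-Snapshot Spike Deconvolution via Variable Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recovery of $K$ spikes from $N$ equispaced Fourier samples of $L$ blurred, noisy snapshots is considered. The Fisher information at the ground truth is shown to control the variable projection objective on the whole parameter space, through a two-sided inequality with explicit constants. No separation, cluster pattern, dynamic range or rank condition is imposed. Three consequences are derived. First, once the largest Cram\'er--Rao standard deviation is below the spike spacing and an effective Rayleigh length by an explicit factor, the maximum likelihood estimator is unique and obeys its classical first-order error expansion in finite samples. The factor is of order $\sqrt{K\log N}$ for common point spread functions, unless individual snapshots are very noisy, and the condition is necessary up to this factor. Second, under adversarial noise the resolution limit of every instance is determined up to absolute constants, and the estimator attains the optimal leading constant for each spike. Third, under a noise condition that is stronger by a polynomial factor, the global minimizer is computed in polynomial time without an initial guess. A certificate of global optimality that uses only the data is also given.
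\end{abstract}

\section{Introduction}

\subsection{Problem Formulation}

Suppose that $K$ pulses of a known point spread function (PSF), centered at distinct unknown locations $\tau=(\tau_1,\dots,\tau_K)$, are observed in $L\ge1$ snapshots through $N>K$ equispaced Fourier samples. We scale time so that locations are defined modulo $2\pi$. The frequencies are then $\omega_i=i-(N+1)/2$, $i\in[N]$, and the Rayleigh length is of order $1/N$. Let $g_i\neq0$ be the Fourier transform of the PSF at $\omega_i$, and put
\[
a(t)=\big(g_ie^{-\jj\omega_it}\big)_{i\in[N]},\qquad A_\gamma=[a(\gamma_1),\dots,a(\gamma_K)].
\]
The data are
\[
Y=Y_0+Z\in\C^{N\times L},\qquad Y_0=A_\tau X,
\]
with unknown amplitudes $X\in\C^{K\times L}$ and noise $Z$. Eliminating the amplitudes from least squares \cite{GP} gives the variable projection (VarProSD) objective of Kalra, Ferreira Da Costa and Lee \cite{KFL},
\begin{equation}\label{eq:loss}
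\ell(\gamma)=\frac1{2L}\|P_\gamma^\perp Y\|_\F^2,\qquad P_\gamma^\perp=I-A_\gamma A_\gamma^\dagger .
\end{equation}
Under white Gaussian noise its global minimizer is the maximum likelihood (ML) estimator.

The usual benchmark is the Cram\'er--Rao bound (CRB). A long-standing rule declares spikes resolvable when the standard deviation given by the CRB is smaller than their spacing \cite{Lee,Smith}. The CRB, however, involves only first derivatives at the ground truth. It says nothing about distant configurations that might fit the data better, or about how to find the minimizer. We ask when the CRB is the true error, and whether an efficient algorithm then reaches it. We show that a sufficient condition for both can be read from the CRB itself.

\subsection{Related Work}

The analysis of \cite{KFL} gives a basin of convexity for \eqref{eq:loss}, together with error bounds for its local minimizer. It requires a separation that grows with the square of the dynamic range, and it assumes an initialization inside the basin. Agreement with the CRB is observed there numerically. Other local analyses include \cite{TA,FC,MFP}. For separated spikes, global guarantees are available for atomic norm minimization \cite{LT} and for Gradient-MUSIC \cite{FL}.

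The covariance of the ML estimator is classical in asymptotic regimes with a fixed configuration \cite{SN89,SN90}. Those results do not locate the threshold below which outliers dominate, an effect already present for one spike \cite{RB}. Below the Rayleigh length, worst-case rates over classes of configurations are known for bounded noise \cite{BGY,LZ} and for multi-snapshot subspace methods \cite{LZGL}.

The closest result is by Wen, Lu, Jiang and Chui \cite{WLJC}. They prove a global inverse bound and show that, for certain priors, the Bayes risk has the order of a capped CRB. They treat one snapshot, a fixed $K$, and one sufficiently small cluster with comparable gaps and amplitudes. Their constants depend on $K$ and on the class. Their responses and sampling designs are more general than ours. We use equispaced Fourier samples, and in return obtain absolute constants, arbitrary configurations and amplitudes, and the exact leading term of the error.

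Several of our tools are known. The likelihood was parametrized by the Prony polynomial in \cite{BM}, and Newton's method was applied in that parametrization in \cite{StN}. Combining a local expansion with a global identifiability bound is the scheme of \cite{Spo}, where identifiability is a hypothesis. A semidefinite relaxation of structured low-rank approximation is shown in \cite{Cif} to be exact for sufficiently small noise. Spatial smoothing goes back to work on coherent sources \cite{SWK}.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Global Geometry from Local Information.} In suitable coordinates, the reciprocal of the noiseless residual differs from the reciprocal of the Fisher distance by at most an explicit constant, at every point of the parameter space (Theorem~\ref{thm:global}). This also gives a certificate of global optimality (Theorem~\ref{thm:cert}).

\item \textbf{Attainment of the CRB, and a Converse.} We prove the CRB resolution rule, up to an explicit factor, for every configuration and every amplitude matrix with a finite CRB (Theorems~\ref{thm:gauss} and~\ref{thm:lower}). Coherent sources, a single snapshot and nested clusters are included.

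\item \textbf{Optimal Stability under Adversarial Noise.} For bounded noise the threshold is sharp up to absolute constants, and the error of each spike has the optimal leading constant (Theorem~\ref{thm:adv}).

\item \textbf{Computation of the ML Estimate.} One semidefinite feasibility problem, followed by Newton's method, converges quadratically to the global minimizer (Theorem~\ref{thm:alg}).
\end{enumerate}

\subsection{Mathematical Notation}

We write $[n]=\{1,\dots,n\}$ and $\jj^2=-1$. The conjugate transpose, pseudoinverse, spectral norm and Frobenius norm of $A$ are $A^*$, $A^\dagger$, $\|A\|$ and $\|A\|_\F$. Also $\langle A,B\rangle=\tr(A^*B)$, and $\odot$ is the Hadamard product. We let $P_X=X^\dagger X$. The distance $\mathrm d_2$ is the $\ell_2$ wrap-around distance, minimized over relabelings, and uniqueness of locations is meant up to relabeling and modulo $2\pi$. The minimum wrap-around separation of $\tau$ is $\Delta$, with $\Delta=\pi$ if $K=1$. The letters $c,C,c_0,c_1,\dots$ denote positive absolute constants, and $c,C$ may change between occurrences.

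\subsection{Organization of the paper}

Section~\ref{sec:main} states the results. Section~\ref{sec:lemmas} proves two lemmas on trigonometric polynomials, and Section~\ref{sec:proofs} derives the theorems. Section~\ref{sec:disc} discusses limitations. The appendices state the published inequalities that we use and prove the noise estimates.

\section{Main Results}\label{sec:main}

The effect of the PSF on the nonlinearity of the problem is measured by an effective bandwidth $\beta$. With $w_i=|g_i|^2$, define
\begin{equation}\label{eq:beta}
\chi=\frac{\max_i|g_i|}{\min_i|g_i|},\qquad
h_g=\max_i\frac{\min\{\sum_{l\le i}w_l,\ \sum_{l\ge i}w_l\}}{w_i},\qquad
\beta=\min\{\chi N,\ 2\sqrt K\,h_g\}\ge2 .
\end{equation}

\begin{remark}
For the Dirac PSF, $\beta\le N$. If $w$ is log-concave, then $w_i^{-1}\sum_{l\le i}w_l$ is nondecreasing in $i$ and $w_i^{-1}\sum_{l\ge i}w_l$ is nonincreasing. Comparing with the mode gives $h_g\le\sum_iw_i/\max_iw_i$, the equivalent noise bandwidth. For a Gaussian PSF of width $\varsigma\le1$ this yields $\beta\le C\sqrt K/\varsigma$, however large $N$ is.
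\end{remark}

Let $\Lambda=\diag(-\jj\omega_i)$ and $F=P_\tau^\perp\Lambda A_\tau$. Define
\[
J=\re\big[(F^*F)\odot(XX^*)^{\mathsf T}\big],\qquad \|v\|_J^2=v^*Jv .
\]
For real $v$ we have $\|v\|_J=\|F\diag(v)X\|_\F$. If $Z$ has independent $\mathcal{CN}(0,\sigma^2)$ entries, the CRB for $\tau$ with unknown $X$ is $\CRB=\frac{\sigma^2}2J^{-1}$ \cite{SN89}. Our only standing assumption on $(\tau,X)$ is that $J$ is invertible. We set
\begin{equation}\label{eq:mu}
\lambda=\lambda_{\min}(J),\qquad \mu=\frac{\sqrt\lambda}{\beta},\qquad \varrho=\min\Big\{\Delta,\frac1\beta\Big\}.
\end{equation}
The length $\varrho$ is the scale at which the spikes must be localized in order to count as resolved.

\subsection{Prony Coordinates and Global Geometry}

Let $\mathcal T_m$ be the complex span of the functions $e^{\jj(i-(m+1)/2)t}$, $i\in[m]$. We identify a vector $u\in\C^N$ with the function $u(t)=a(t)^*u$ in $\mathcal T_N$. The norm $\|u\|_2$ always refers to the vector. Let $\mathcal Q$ be the real space of real-valued members of $\mathcal T_{K+1}$, which has dimension $K+1$. For nonzero $q\in\mathcal Q$, let $\Pi_q$ be the orthogonal projector onto $q\,\mathcal T_{N-K}\subset\C^N$, and put
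\[
f(q)=\|\Pi_qY\|_\F^2,\qquad p_\gamma(t)=\prod_{k=1}^K\sin\frac{t-\gamma_k}2 .
\]
A vector is orthogonal to $a(\gamma_k)$ exactly when it vanishes at $\gamma_k$. Hence $P_\gamma^\perp=\Pi_{p_\gamma}$ and $f(p_\gamma)=2L\ell(\gamma)$ when the $\gamma_k$ are distinct. We use these formulas to extend $P^\perp_\gamma$ and $\ell$ continuously to colliding locations. This can only lower $\ell$ there, so our global optimality statements also hold for the literal formula \eqref{eq:loss}.

For $v\in\R^K$ define
\[
\phi_k(t)=\frac12\cot\frac{t-\tau_k}2,\qquad q_v=p_\tau\Big(1-\sum_{k}v_k\phi_k\Big).
\]
Evaluation at the points $\tau_k$ shows that $p_\tau,p_\tau\phi_1,\dots,p_\tau\phi_K$ form a basis of $\mathcal Q$. So a nonzero $q\in\mathcal Q$ is either a multiple of a unique $q_v$, or lies in the span of the $p_\tau\phi_k$. In the first case we call $v$ the \emph{Prony coordinate} of $q$. In the second case we write $\|v\|_J=\infty$. The coordinate of $p_\gamma$ equals $\gamma-\tau$ to first order, and is a trigonometric form of the Weierstrass correction used in root finding. We abbreviate $f(v)=f(q_v)$.

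\begin{theorem}[The Fisher information controls the whole landscape]\label{thm:global}
For every nonzero $q\in\mathcal Q$ with Prony coordinate $v\ne0$, and in particular for $q=p_\gamma$ with any $\gamma\ne\tau$,
\begin{equation}\label{eq:global}
\left|\frac1{\|\Pi_qY_0\|_\F}-\frac1{\|v\|_J}\right|\le\frac1\mu .
\end{equation}
\end{theorem}

\noindent\textbf{Interpretation:} The squared residual is close to the Fisher quadratic form as long as $\|v\|_J\ll\mu$, and the residual is everywhere at least $\frac12\min\{\|v\|_J,\mu\}$. Thus no distant configuration imitates the signal to an accuracy better than order $\mu$. Some dependence on the PSF is unavoidable. Take $K=1$, $N\ge4$ and $w=(1,\epsilon,\dots,\epsilon,1)$. As $\epsilon\to0$, the information stays bounded below, while the residual at $\tau+2\pi/(N-1)$ tends to zero.

Applying the theorem at a fitted configuration gives a test that involves neither the ground truth nor a noise model.

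\begin{theorem}[Certificate of global optimality]\label{thm:cert}
Let $Y$ be arbitrary, and let $\gamma$ be a stationary point of $\ell$ with distinct entries. Let $\widehat\mu$ be the number $\mu$ of \eqref{eq:mu}, computed from $(\gamma,A_\gamma^\dagger Y)$ in place of $(\tau,X)$. If $\|P_\gamma^\perp Y\|_\F<\widehat\mu/4$, then $\gamma$ is the unique global minimizer of $\ell$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:pglobal}.

\subsection{Estimation Error under Stochastic Noise}

The first-order error of classical asymptotic theory is the vector
\begin{equation}\label{eq:xi}
\xi=J^{-1}\Big(\re\,[A_\tau^\dagger YY^*F]_{kk}\Big)_{k\in[K]} .
\end{equation}
Given a failure probability $\delta\in(0,1)$, define
\[
s=\|\CRB\|^{1/2},\qquad D=K\log(N\beta)+\log\frac1\delta,\qquad \theta=KL\beta^2s^2 .
\]

\begin{theorem}[The CRB is attained once it is below the resolution scale]\label{thm:gauss}
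Let $Z$ have independent $\mathcal{CN}(0,\sigma^2)$ entries, and suppose that
\begin{equation}\label{eq:cond}
\eta:=\frac s\varrho\sqrt{(1+\theta)D}\le c .
\end{equation}
With probability at least $1-\delta$ the following hold.
\begin{enumerate}
\item[(i)] The objective $\ell$ has a unique global minimizer $\gamma_\star$, and $\mathrm d_2(\gamma_\star,\tau)\le C\eta\varrho$.
\item[(ii)] We have $J\preceq\nabla^2f(v)\preceq3J$ whenever $\|v\|_J\le c_0\mu$. Every $\gamma$ with $\ell(\gamma)\le\ell(\tau)+c_1\mu^2/(2L)$ has its coordinate in this ellipsoid. Among such $\gamma$, the only stationary point with distinct entries is $\gamma_\star$.
\item[(iii)] For every $k\in[K]$,
\[
|\gamma_{\star,k}-\tau_k-\xi_k|\le C\eta\,\sqrt{\CRB_{kk}}\;\|\CRB^{-1/2}\xi\|_2 .
\]
\end{enumerate}
Moreover $\xi=\xi'+\xi''$, where $\xi'\sim\mathcal N(0,\CRB)$, and $\xi''$ is centered with covariance at most $2\theta\,\CRB$.
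\end{theorem}

\noindent\textbf{Interpretation:} Consider any sequence of problems with $\eta\sqrt K\to0$, $\theta\to0$ and $\delta\to0$. Then $(\gamma_{\star,k}-\tau_k)/\sqrt{\CRB_{kk}}$ converges in law to a standard normal variable. Along the sequence, $K$ may grow, spikes may merge at any rates, and the dynamic range may diverge.

Since the CRB decays like $1/L$, the number $\theta$ is an inverse signal-to-noise ratio per snapshot. It is at most $\eta^2$ when $L\le\log(N\beta)$. It accounts for the known loss of efficiency caused by the growing number of unknown amplitudes \cite{SN90}. For fixed $\theta$, condition \eqref{eq:cond} holds once $L$ is large enough.

For comparison with \cite{KFL}, let $r_{\min}$ be the smallest row norm of $X$. The Schur product theorem gives $\lambda\ge\lambda_{\min}(F^*F)\,r_{\min}^2$. For the Dirac PSF and $\Delta\ge C/N$, the conditioning bounds of \cite[Section~4]{KFL} give $\lambda_{\min}(F^*F)\ge cN^3$. Condition \eqref{eq:cond} then follows from $Nr_{\min}^2\ge C\sigma^2(D+\sqrt{KLD})$, in which the dynamic range does not appear.

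The next result shows that the quantity $s/\varrho$ in \eqref{eq:cond} is the right one.

\begin{theorem}[Converse]\label{thm:lower}
For every $(\tau,X)$ and $\varepsilon>0$ there is $(\gamma,X')$ with
\[
\|A_\gamma X'-Y_0\|_\F\le\frac\varepsilon{19},\qquad \mathrm d_2(\gamma,\tau)\ge\frac1{40}\min\Big\{\frac\varepsilon{\sqrt\lambda},\varrho\Big\}.
\]
Under the noise of Theorem~\ref{thm:gauss}, take $\varepsilon=\sigma/\sqrt2$. Then every estimator has, on one of these two instances, an error of at least $\min\{s,\varrho\}/80$ with probability at least $0.48$.
\end{theorem}

Thus localization to a small fraction of $\varrho$ requires $s\ll\varrho$, and it is achieved when $s\sqrt{(1+\theta)D}\ll\varrho$. The proofs are in Section~\ref{sec:pstat}.

\subsection{Adversarial Noise Analysis}

For bounded noise, the two thresholds agree up to absolute constants.

\begin{theorem}[Optimal stability for every instance]\label{thm:adv}
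Suppose that $\eta_{\rm a}:=\varepsilon/(\varrho\sqrt\lambda)\le c$. For every $Z$ with $\|Z\|_\F\le\varepsilon$, the objective has a unique global minimizer, and
\[
|\gamma_{\star,k}-\tau_k|\le(1+C\eta_{\rm a})\,\varepsilon\sqrt{(J^{-1})_{kk}},\qquad k\in[K].
\]
Conversely, for each $k$ there are $(\gamma,X')$ and a data matrix within Frobenius distance $\varepsilon$ of both $Y_0$ and $A_\gamma X'$, such that $|\gamma_k-\tau_k|\ge2(1-C\eta_{\rm a})\,\varepsilon\sqrt{(J^{-1})_{kk}}$ in the optimal labeling.
\end{theorem}

So no estimator improves the leading constant on both instances. By Theorem~\ref{thm:lower}, an error of order $\varrho$ is unavoidable when $\eta_{\rm a}>c$. The proof is also in Section~\ref{sec:pstat}.

\subsection{Computation of the Global Minimizer}

Let $T_q\in\C^{N\times(N-K)}$ be the matrix of multiplication by $q$, from $\mathcal T_{N-K}$ with its exponential basis to $\C^N$. It is linear in $q$, and $\Pi_q=T_qT_q^\dagger$. Let $b_0,\dots,b_K$ be the orthonormal sine and cosine basis of $\mathcal Q$. The algorithm takes a Hermitian matrix $\Sigma$, a level $\zeta$ and a number of steps $m$.

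\begin{enumerate}
\item Find a real symmetric $Q\succeq0$ with $\tr Q=1$ and
\begin{equation}\label{eq:sdp}
\sum_{i,l=0}^KQ_{il}\,T_{b_i}^*\big(YY^*-\Sigma-2\zeta^2I\big)T_{b_l}\preceq0 .
\end{equation}
\item Compute an orthonormal eigenbasis of $Q$. From each of its $K+1$ members $q_0\in\mathcal Q$, take $m$ Newton steps for $f$ on the hyperplane $\{q:\re\tr(T_{q_0}^\dagger T_q)=N-K\}$. Discard any run that meets a singular Hessian.
\item Among the results with $K$ distinct real zeros modulo $2\pi$, choose one with the smallest $f$. Return its zeros $\widehat\gamma$.
\end{enumerate}

The \emph{plain} version uses $\Sigma=L\sigma^2I$ and $\zeta^2=C\sigma^2(N_\delta+\sqrt{LN_\delta})$, where $N_\delta=N+\log(1/\delta)$.

The \emph{smoothed} version changes only Step~1. Let $n=\lceil N/(256K^2)\rceil$ and $g_{\min}=\min_i|g_i|$. Let $\widetilde Y=g_{\min}\diag(g_i)^{-1}Y$, and let $\widetilde Y_j$ consist of its rows $j,\dots,j+N-n$. Then
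\[
Y'=n^{-1/2}[\widetilde Y_1,\dots,\widetilde Y_n]
\]
is an instance of the same model, with the same $\tau$, with $N-n+1$ samples, and with the constant spectrum $g_{\min}$. Call its noise $Z'$. Step~1 is applied to this instance, with the known diagonal matrix $\Sigma=\mathbb E\,Z'Z'^*$ and with $\zeta^2=C\sigma^2K^2t_\delta(K+t_\delta+\sqrt{Lt_\delta})$, where $t_\delta=\log(2N/\delta)$.

\begin{theorem}[Maximum likelihood in polynomial time]\label{thm:alg}
In the setting of Theorem~\ref{thm:gauss}, suppose that
\[
\eta\cdot\min\big\{\sqrt N,\ \chi^4K^{5/2}t_\delta\big\}\le c .
\]
Use the plain version if the first term attains the minimum, and the smoothed version otherwise. With probability at least $1-2\delta$, problem \eqref{eq:sdp} is feasible, and for every feasible $Q$ and every $m$ with $2^{-2^m}\le c\Delta$,
\[
\mathrm d_2(\widehat\gamma,\gamma_\star)\le C\,2^{-2^m}.
\]
On this event, Step~1 needs a number of arithmetic operations polynomial in $N$, $L$, $\log\chi$ and $\log(2+\|Y\|_\F/\sigma)$.
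\end{theorem}

The remaining work is one eigendecomposition, $(K+1)m$ Newton steps, and root finding in degree $K$. The output converges to the ML estimate itself, so it inherits Theorem~\ref{thm:gauss}. The proof is in Section~\ref{sec:palg}.

\section{Key Technical Lemmas about Trigonometric Polynomials}\label{sec:lemmas}

The first lemma takes the place of the usual conditioning bounds for Vandermonde matrices. Unlike those bounds, it does not deteriorate when points merge.

\begin{lemma}[Stable division]\label{lem:div}
Let $u\in\C^N$ vanish at distinct points $t_1,\dots,t_{K'}$ of the torus, where $K'\le K$. For every $v\in\C^{K'}$, the function $u(t)\sum_k\frac{v_k}2\cot\frac{t-t_k}2$ belongs to $\mathcal T_N$ and has norm at most $\beta\|v\|_2\|u\|_2$.
\end{lemma}

\begin{proof}
Membership is clear, because multiplication by a cotangent replaces a sine factor of $u$ by a cosine. We prove the two bounds in \eqref{eq:beta} separately.

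\emph{The bound $\chi N$.} We have $\frac1{2\pi}\int_0^{2\pi}|u(t)|^2dt=\sum_iw_i|u_i|^2$. By the Cauchy--Schwarz inequality at each $t$, it suffices to show that
\begin{equation}\label{eq:div}
\int_0^{2\pi}|u|^2S\,dt\le\frac{N^2}2\int_0^{2\pi}|u|^2dt,\qquad S(t)=\sum_k\frac1{4\sin^2\frac{t-t_k}2}.
\end{equation}
Let $u\neq0$ and write $u(t)=e^{-\jj(N-1)t/2}h(e^{\jj t})$ with $\deg h\le N-1$. Dividing $h$ by a Blaschke product does not change $|u|$, so we may assume that $h$ has no zeros in the open unit disk. Put $h^\#(z)=z^{N-1}\overline{h(1/\bar z)}$. Then $h^\#/h$ is a finite Blaschke product. Hence each of $h\pm h^\#$ is either identically zero or free of zeros in the open disk. In the latter case it has $N-1$ zeros on the unit circle, because it is self-inversive.

These two polynomials correspond to the real and imaginary parts of $u$. Each part $y$ is therefore a real multiple of $\prod_{j=1}^{N-1}\sin\frac{t-x_j}2$, where the $x_j$ are real and include the $t_k$. Differentiating $y'/y$ gives $y^2S\le y'^2-yy''$. Integration by parts and Parseval's identity give
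\[
\int y^2S\le2\int y'^2\le\frac{(N-1)^2}2\int y^2 .
\]
Adding the two parts proves \eqref{eq:div}.

\emph{The bound $2\sqrt Kh_g$.} Since $\|v\|_1\le\sqrt K\|v\|_2$, it suffices to prove the bound $2h_g$ for a single point. Translation is an isometry, so take $t_1=0$. Write $u(t)=\sum_ix_ie^{\jj\omega_it}$. Then $\sum_ix_i=0$ and $\|u\|_2^2=\sum_i|x_i|^2/w_i$. The $i$th coefficient of $\frac12u(t)\cot\frac t2$ is $-\jj(\sum_{l<i}x_l+x_i/2)$. Its modulus is bounded by both $\sum_{l\le i}|x_l|$ and $\sum_{l\ge i}|x_l|$.

The indices with $\sum_{l\le i}w_l\le\sum_{l\ge i}w_l$ form an initial segment $I$. Hardy's inequality \eqref{eq:hardy} gives
\[
\sum_{i\in I}\frac1{w_i}\Big(\sum_{l\le i}|x_l|\Big)^2\le h_g^2\sum_{i\in I}w_i\Big(\frac{\sum_{l\le i}|x_l|}{\sum_{l\le i}w_l}\Big)^2\le4h_g^2\sum_{i\in I}\frac{|x_i|^2}{w_i}.
\]
The same argument in reverse order handles the complement of $I$.
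\end{proof}

The second lemma converts Prony coordinates into locations. It is the only source of the dependence on $\Delta$.

\begin{lemma}[Localization of the zeros]\label{lem:roots}
If $v\in\R^K$ and $\|v\|_2\le\Delta/20$, then $q_v$ is a multiple of $p_\gamma$ for some $\gamma=\gamma(v)$ with distinct entries, and
\[
|\gamma_k-\tau_k-v_k|\le8|v_k|\,\|v\|_2/\Delta .
\]
On this ball, $\|\gamma(v)-\gamma(v')\|_2\le C\|v-v'\|_2$.
\end{lemma}

\begin{proof}
For $|x|\le\Delta/10$ we have $q_v(\tau_k+x)=(p_\tau\phi_k)(\tau_k+x)\,(\psi_k(x)-v_k)$, where
\[
\psi_k(x)=2\tan\frac x2\cdot(1-r_k(x)),\qquad r_k(x)=\sum_{l\ne k}v_l\phi_l(\tau_k+x).
\]
At distance $d$ from $\tau_l$, one has $|\phi_l|\le1/d$ and $|\phi_l'|\le\pi^2/(4d^2)$. The $j$th neighbor of $\tau_k$ on either side is at distance at least $j\Delta$. The Cauchy--Schwarz inequality gives $|r_k|\le3\|v\|_2/\Delta$ and $|r_k'|\le5\|v\|_2/\Delta^2$.

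Since $\Delta\le\pi$, it follows that $\psi_k'\ge1/2$ for $|x|\le\Delta/10$, and that $|\psi_k(x)-x|\le4|x|\|v\|_2/\Delta$ for $|x|\le2\|v\|_2$. So $\psi_k(x)=v_k$ has exactly one solution $x_k$, which satisfies $|x_k|\le2|v_k|$ and the asserted bound. The $K$ distinct zeros $\tau_k+x_k$ determine $q_v$ up to a factor.

Finally, $r_k$ is linear in $v$. Subtracting the equations for $v$ and $v'$ gives $|x_k-x_k'|\le2|v_k-v_k'|+C|x_k'|\,\|v-v'\|_2/\Delta$. Summing squares proves the last claim.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

We first prove the global inequality. We then combine it with a local analysis in Prony coordinates to obtain the statistical results, and finally treat the algorithm.

Let the columns of $U\in\C^{N\times(N-K)}$ be an orthonormal basis of the range of $P_\tau^\perp$. For $v\in\C^K$, let $M_v$ be obtained by multiplying each column of $U$, as a function, by $-\sum_kv_k\phi_k$. Put $B_v=U+M_v$. For real $v$, the columns of $B_v$ form a basis of the range of $\Pi_{q_v}$.

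If $u$ vanishes at every $\tau_l$, then $(u\phi_l)(\tau_k)$ is zero for $l\ne k$ and equals $u'(\tau_k)=(\Lambda a(\tau_k))^*u$ for $l=k$. Hence, for real $v$,
\begin{equation}\label{eq:MA}
M_v^*A_\tau=-U^*F\diag(v),\qquad\text{and so}\qquad \|M_v^*Y_0\|_\F=\|v\|_J .
\end{equation}
For all complex $v$, Lemma~\ref{lem:div} gives
\begin{equation}\label{eq:M}
\|M_v\|\le\beta\|v\|_2\le\|v\|_J/\mu .
\end{equation}
Differentiating $\Pi_{q_v}=B_v(B_v^*B_v)^{-1}B_v^*$ at zero and using \eqref{eq:MA}, we also find
\begin{equation}\label{eq:grad}
v^{\mathsf T}\nabla f(0)=2\re\langle M_vU^*Y,\,A_\tau A_\tau^\dagger Y\rangle=-2\,v^{\mathsf T}J\xi .
\end{equation}
For distinct $\gamma_k$, the functions $p_\gamma$ and $\partial p_\gamma/\partial\gamma_k$ span $\mathcal Q$. Since $f$ is scale invariant, $\gamma$ is then stationary for $\ell$ if and only if $p_\gamma$ is stationary for $f$.

\subsection{Proof of Theorem~\ref{thm:global} and Theorem~\ref{thm:cert}}\label{sec:pglobal}

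Let $v\neq0$ be finite. Since $U^*Y_0=0$,
\[
\|\Pi_{q_v}Y_0\|_\F=\|(B_v^*B_v)^{-1/2}M_v^*Y_0\|_\F .
\]
By \eqref{eq:MA}, the ratio $\|v\|_J/\|\Pi_{q_v}Y_0\|_\F$ lies between the extreme singular values of $B_v$. By \eqref{eq:M}, these are within $\|v\|_J/\mu$ of $1$. Division by $\|v\|_J$ gives \eqref{eq:global}. If instead $q=p_\tau\sum_ku_k\phi_k$, the columns of $M_u$ form a basis of the range of $\Pi_q$. Then $\|\Pi_qY_0\|_\F\ge\|u\|_J/\|M_u\|\ge\mu$. This proves Theorem~\ref{thm:global}.

For Theorem~\ref{thm:cert}, build all objects from $(\gamma,A_\gamma^\dagger Y)$, and write $\mu=\widehat\mu>0$. Then $Y=Y_0+R$ with $R=UU^*Y$ and $\|R\|_\F<\mu/4$. Take $q$ with coordinate $v\ne0$, and put $\Pi=\Pi_q$ and $x=\|v\|_J/\mu$. If $x>1$, Theorem~\ref{thm:global} gives $\|\Pi Y\|_\F\ge\mu/2-\|R\|_\F>\|R\|_\F$.

If $x\le1$, let $S=M_vU^*Y$, so that $\|S\|_\F\le x\|R\|_\F$. Stationarity and \eqref{eq:grad} give $\re\langle S,Y_0\rangle=0$. Since $\Pi(R+S)=R+S$, we have
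\[
\|\Pi R\|_\F^2=\|R\|_\F^2-\|S\|_\F^2+\|\Pi S\|_\F^2,\qquad \re\langle\Pi R,Y_0\rangle=-\re\langle\Pi S,Y_0\rangle .
\]
Therefore
\[
\|\Pi Y\|_\F^2-\|R\|_\F^2=\|\Pi(Y_0-S)\|_\F^2-\|S\|_\F^2 .
\]
This is positive, because Theorem~\ref{thm:global} gives $\|\Pi Y_0\|_\F\ge\mu x/2>2\|S\|_\F$. \qed

\subsection{Geometry of the Noisy Objective}

We extend the projector to complex $v$, so that Cauchy's estimates control its derivatives. Let $\mathcal B=\{v\in\C^K:\|v\|_J\le\mu/4\}$. On $\mathcal B$, inequality \eqref{eq:M} gives $\|B_{\bar v}^*B_v-I\|\le9/16$. Hence
\[
\Pi(v)=B_v(B_{\bar v}^*B_v)^{-1}B_{\bar v}^*
\]
is a holomorphic family of projections of rank $N-K$. It equals $\Pi_{q_v}$ for real $v$, and $\Pi(v)^*=\Pi(\bar v)$. Splitting $v$ into real and imaginary parts gives $\|M_{\bar v}^*Y_0\|_\F\le\sqrt2\|v\|_J$. The factor $B_v(B_{\bar v}^*B_v)^{-1}$ is bounded by $C$ and is $(C/\mu)$-Lipschitz. So on $\mathcal B$,
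\begin{equation}\label{eq:lip}
\|\Pi(v)-\Pi(v')\|\le C\|v-v'\|_J/\mu,\qquad \|(\Pi(v)-\Pi(v'))Y_0\|_\F\le C\|v-v'\|_J .
\end{equation}

For any matrix $\Pi$ we have $\tr(Y^*\Pi Y)=f(0)+\tr(Y_0^*\Pi Y_0)+\mathcal E(\Pi)$, where
\[
\mathcal E(\Pi)=\langle Z,\Pi Y_0\rangle+\langle\Pi^*Y_0,Z\rangle+\tr\big((\Pi-P_\tau^\perp)ZZ^*\big).
\]
We say that the noise has \emph{level} $\nu$ if
\begin{equation}\label{eq:level}
|\mathcal E(\Pi(v))|\le\nu\mu\quad(v\in\mathcal B),\qquad
|\mathcal E(P_\gamma^\perp)|\le\nu\big(\|P_\gamma^\perp Y_0\|_\F+\mu\big)\quad(\gamma\in\R^K).
\end{equation}

\begin{lemma}\label{lem:geom}
Suppose that the noise has level $\nu$ and that $\eta_\nu:=\nu/(\varrho\sqrt\lambda)\le c$. Then statements (i) and (ii) of Theorem~\ref{thm:gauss} hold with $\eta_\nu$ in place of $\eta$. The coordinate $v_\star$ of $\gamma_\star$ satisfies $\|v_\star\|_J\le4\|\xi\|_J\le C\nu$, and
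\begin{equation}\label{eq:exp}
|\gamma_{\star,k}-\tau_k-\xi_k|\le C\eta_\nu\sqrt{(J^{-1})_{kk}}\;\|\xi\|_J .
\end{equation}
\end{lemma}

\begin{proof}
Note that $\nu\le\eta_\nu\mu$. We measure all derivatives as multilinear forms with respect to $\|\cdot\|_J$. The function
\[
f_0(v)=\tr(Y_0^*\Pi(v)Y_0)=\tr\big(Y_0^*M_v(B_{\bar v}^*B_v)^{-1}M_{\bar v}^*Y_0\big)
\]
is bounded by $C\mu^2$ on $\mathcal B$. By \eqref{eq:MA}, its Taylor series starts with $v^{\mathsf T}Jv$. Cauchy's estimates have constants independent of the dimension. On $\frac12\mathcal B$ they bound the third derivative of $f_0$ by $C/\mu$, and the first two derivatives of $\mathcal E(\Pi(v))$ by $C\nu$ and $C\nu/\mu$. With \eqref{eq:grad} we obtain
\begin{equation}\label{eq:hess}
\|\xi\|_J\le C\nu,\qquad \|\nabla^2f(v)-2J\|\le C(\|v\|_J+\nu)/\mu .
\end{equation}
This gives $J\preceq\nabla^2f\preceq3J$ on the real ellipsoid $\|v\|_J\le c_0\mu$, for small $c_0$ and $c$.

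Next let $f(p_\gamma)\le f(0)+c_1\mu^2$, and put $x=\|P_\gamma^\perp Y_0\|_\F$. By \eqref{eq:level}, $x^2\le\nu(x+\mu)+c_1\mu^2$. For small $c_1$ and $c$ this forces $x\le c_0\mu/2$. Theorem~\ref{thm:global} then places the coordinate of $p_\gamma$ in the ellipsoid.

On the ellipsoid, $f(v)\ge f(0)-2\|\xi\|_J\|v\|_J+\frac12\|v\|_J^2$. So its unique minimizer $v_\star$ satisfies $\|v_\star\|_J\le4\|\xi\|_J$. It is an interior point, and it is the only stationary point in the ellipsoid. Integrating \eqref{eq:hess} from $0$ to $v_\star$ gives
\[
\|v_\star-\xi\|_J\le C\eta_\nu\|\xi\|_J .
\]
Also $\|v_\star\|_2\le C\nu/\sqrt\lambda=C\eta_\nu\varrho$. By Lemma~\ref{lem:roots}, $v_\star$ is the coordinate of a real configuration $\gamma_\star$ with $\mathrm d_2(\gamma_\star,\tau)\le C\eta_\nu\varrho$. By the previous paragraph, $\gamma_\star$ is the unique global minimizer. Lemma~\ref{lem:roots} and the inequality $|u_k|\le\sqrt{(J^{-1})_{kk}}\|u\|_J$ give \eqref{eq:exp}.
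\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}, Theorem~\ref{thm:lower} and Theorem~\ref{thm:adv}}\label{sec:pstat}

The following estimate is proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta$, the noise of Theorem~\ref{thm:gauss} has level
$\nu=C\big(\sigma\sqrt D+\sigma^2(D+\sqrt{KLD})/\mu\big)$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:gauss}.}
We have $s=\sigma/\sqrt{2\lambda}$, $\sigma/\mu=\sqrt2\beta s$ and $\beta s\sqrt D\le\eta$. So the level in Lemma~\ref{lem:noise} is at most $C\sigma\sqrt{(1+\theta)D}$, and $\eta_\nu\le C\eta$. Lemma~\ref{lem:geom} gives (i)--(iii).

Since $F^*Y_0=0$, definition \eqref{eq:xi} reads
\begin{equation}\label{eq:split}
v^{\mathsf T}J\xi=\re\langle Z,F\diag(v)X\rangle+\re\langle Z,F\diag(v)A_\tau^\dagger Z\rangle,\qquad v\in\R^K.
\end{equation}
The two terms define $\xi'$ and $\xi''$. The first is Gaussian with variance $\frac{\sigma^2}2\|v\|_J^2$, so $\xi'\sim\mathcal N(0,\CRB)$. The matrices $F^*Z$ and $A_\tau^\dagger Z$ are independent, so the second term is centered with variance $\frac{L\sigma^4}2\|F\diag(v)A_\tau^\dagger\|_\F^2$. By \eqref{eq:MA} and \eqref{eq:M},
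\begin{equation}\label{eq:FA}
\|F\diag(v)A_\tau^\dagger\|=\|M_v^*A_\tau A_\tau^\dagger\|\le\|v\|_J/\mu .
\end{equation}
This matrix has rank at most $K$. So the variance is at most $2\theta\cdot\frac{\sigma^2}2\|v\|_J^2$, as claimed. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $v$ be an eigenvector of $J$ for $\lambda$, with $\|v\|_2=\frac1{20}\min\{\varepsilon/\sqrt\lambda,\varrho\}$. Take $\gamma=\gamma(v)$ and $X'=A_\gamma^\dagger Y_0$. Since $\|v\|_J\le\frac1{20}\min\{\varepsilon,\mu\}$, Theorem~\ref{thm:global} gives $\|P_\gamma^\perp Y_0\|_\F\le\varepsilon/19$. By Lemma~\ref{lem:roots}, $|v_k|/2\le|\gamma_k-\tau_k|<\Delta/2$. So this labeling is optimal and $\mathrm d_2(\gamma,\tau)\ge\|v\|_2/2$.

For $\varepsilon=\sigma/\sqrt2$, the two data laws have Kullback--Leibler divergence at most $1/722$. By Pinsker's inequality their total variation distance is at most $1/38$. No estimate is closer than $\frac12\mathrm d_2(\gamma,\tau)$ to both configurations. Hence one of the two error probabilities is at least $\frac12(1-\frac1{38})>0.48$. \qed

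\paragraph{Proof of Theorem~\ref{thm:adv}.}
Since $\varepsilon\le\mu$, the Cauchy--Schwarz inequality and \eqref{eq:lip} show that the noise has level $C\varepsilon$. By \eqref{eq:split} and \eqref{eq:FA}, $\|\xi\|_J\le\varepsilon(1+\varepsilon/\mu)$. The upper bound follows from Lemma~\ref{lem:geom}.

For the converse, take $v$ proportional to the $k$th column of $J^{-1}$, with $1/\|v\|_J=1/(2\varepsilon)+1/\mu$. Then $|v_k|=\sqrt{(J^{-1})_{kk}}\|v\|_J$ and $\|v\|_2\le2\eta_{\rm a}\varrho$. Lemma~\ref{lem:roots} gives the claimed displacement for $\gamma=\gamma(v)$. Theorem~\ref{thm:global} gives $\|P_\gamma^\perp Y_0\|_\F\le2\varepsilon$. Take $X'=A_\gamma^\dagger Y_0$, and let the data be the midpoint of $Y_0$ and $A_\gamma X'$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:palg}

\begin{lemma}[Initialization]\label{lem:sdp}
Let $\mu>0$ be any number with $\|M_v\|\le\|v\|_J/\mu$ for all real $v$. Suppose that
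\begin{equation}\label{eq:zeta}
\|ZZ^*-\Sigma\|\le\zeta^2,\qquad\|ZP_X\|\le\zeta,
\end{equation}
and that $40K\zeta^2\le\mu^2$. Then \eqref{eq:sdp} is feasible. Every orthonormal eigenbasis of every feasible $Q$ contains a polynomial whose coordinate satisfies $\|v\|_J^2\le40K\zeta^2$.
\end{lemma}

\begin{proof}
Put $H=YY^*-\Sigma-2\zeta^2I$. Since $Y_0^*T_{p_\tau}=0$, we have
\begin{equation}\label{eq:strict}
T_{p_\tau}^*HT_{p_\tau}\preceq-\zeta^2T_{p_\tau}^*T_{p_\tau}.
\end{equation}
So the normalized rank-one matrix formed from $p_\tau$ is feasible.

For every $u$, we have $2|\langle Y_0^*u,Z^*u\rangle|\le\frac12\|Y_0^*u\|_2^2+2\zeta^2\|u\|_2^2$. Hence $H\succeq\frac12Y_0Y_0^*-5\zeta^2I$. Write a feasible $Q$ as $\sum_iq_iq_i^{\mathsf T}$, where the $q_i$ are nonzero multiples of members of the eigenbasis. Expand $q_i=p_\tau(\alpha_i-\sum_kv^i_k\phi_k)$. After a change of basis in $\mathcal T_{N-K}$, the matrix $T_{q_i}$ becomes $\alpha_iU+M_{v^i}$. So \eqref{eq:sdp} implies
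\[
\sum_iM_{v^i}^*Y_0Y_0^*M_{v^i}\preceq20\zeta^2\sum_i\big(\alpha_i^2+\|v^i\|_J^2/\mu^2\big)I .
\]
By \eqref{eq:MA}, the left side has trace $\sum_i\|v^i\|_J^2$. Its range lies in that of $U^*F$, so its rank is at most $K$. The trace is therefore at most $K$ times the scalar on the right. Rearranging gives $\sum_i\|v^i\|_J^2\le40K\zeta^2\sum_i\alpha_i^2$. Some $i$ thus has $\|v^i\|_J^2\le40K\zeta^2\alpha_i^2$. For this $i$ we have $\alpha_i\ne0$, and the coordinate of $q_i$ is $v^i/\alpha_i$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:smooth}. Primes refer to the smoothed instance.

\begin{lemma}[Smoothing]\label{lem:smooth}
We have $J'\succeq J/(2\chi^2)$ and $\|M_v'\|\le\chi\|M_v\|$. With probability at least $1-\delta$, the smoothed instance satisfies \eqref{eq:zeta} for the prescribed $\Sigma$ and $\zeta$.
\end{lemma}

\paragraph{A good starting point.}
In the plain version, \eqref{eq:zeta} holds with probability $1-\delta$ by \eqref{eq:opnorm}. Since $KN_\delta\le ND$,
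\[
K\zeta^2/\mu^2\le C(N\eta^2+\sqrt N\eta).
\]
In the smoothed version, Lemma~\ref{lem:smooth} lets us apply Lemma~\ref{lem:sdp} with $\mu'=\mu/(\sqrt2\chi^2)$. Since $K+t_\delta\le CD$,
\[
\chi^4K\zeta^2/\mu^2\le C\chi^4\big(K^3t_\delta\eta^2+K^{5/2}t_\delta\eta\big).
\]
Fix a small constant $c_2$. In either case, for small enough $c$, one of the starting points has a coordinate $v^0$ with $\|v^0\|_J\le c_2\mu$. From now on we also work on the event of Lemma~\ref{lem:noise}.

\paragraph{Newton's method.}
Rescale this starting point so that it equals $q_{v^0}$. Define the linear form $b(u)=\re\tr(B_{v^0}^\dagger M_u)/(N-K)$ on $\R^K$, which satisfies $|b(u)|\le2\|u\|_J/\mu$. The polynomial $p_\tau(\alpha-\sum_ku_k\phi_k)$ lies on the hyperplane of Step~2 exactly when $\alpha(1-b(v^0))+b(u)=1$. So $y=(1-b(v^0))u$ is an affine coordinate on the hyperplane, and the Prony coordinate is
\[
v(y)=\frac y{1-\tilde b(y)},\qquad \tilde b=\frac b{1-b(v^0)},\qquad|\tilde b(y)|\le4\|y\|_J/\mu .
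\]
This map extends holomorphically to the complex ball $\|y\|_J\le\mu/16$ and sends it into $\mathcal B$. There $\tilde f(y)=f(v(y))$ satisfies $|\tilde f-f(0)|\le C\mu^2$. Its third derivative is therefore at most $C/\mu$ on the half ball. By the chain rule and \eqref{eq:hess}, $\|\nabla^2\tilde f(0)-2J\|\le C\nu/\mu$. Hence $\nabla^2\tilde f\succeq J$ on a ball $\|y\|_J\le c_3\mu$.

The starting point $y_0$ has norm at most $2c_2\mu$, and the stationary point $y_\star$ corresponding to $v_\star$ has norm at most $C\nu$. Newton's method is affine invariant, and Taylor's formula gives
\[
\|y_{m+1}-y_\star\|_J\le(C/\mu)\|y_m-y_\star\|_J^2
\]
inside the ball. For small $c_2$ and $c$, induction keeps the iterates there and yields $\|v(y_m)-v_\star\|_J\le\mu2^{-2^m}$.

\paragraph{Selection.}
If $2^{-2^m}\le c\Delta$, then $\|v(y_m)\|_2\le\Delta/20$. By Lemma~\ref{lem:roots}, this run is eligible in Step~3. The selected polynomial therefore has $f\le f(v_\star)+\frac32\mu^24^{-2^m}$. By Lemma~\ref{lem:geom}, its coordinate $\widehat v$ lies in the ellipsoid of strong convexity. Hence $\|\widehat v-v_\star\|_J\le\sqrt3\mu2^{-2^m}$, and $\|\widehat v-v_\star\|_2\le2^{-2^m}$ because $\beta\ge2$. The Lipschitz bound of Lemma~\ref{lem:roots} gives the stated accuracy.

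\paragraph{Cost of Step 1.}
The Mahler measure of a polynomial of degree $r$ is multiplicative, and lies between $2^{-r}$ and $1$ times the Euclidean norm of the coefficients. So $\sigma_{\min}(T_q)\ge2^{-N}/\max_i|g_i|$ for every $q$ of unit coefficient norm. By \eqref{eq:strict}, the feasible set contains a ball, within the plane $\tr Q=1$, of radius $2^{-CN}\chi^{-2}\min\{1,\zeta^2/\|H\|\}$. The ellipsoid method finds a feasible point within the stated number of operations. \qed

\section{Discussion}\label{sec:disc}

For equispaced Fourier samples, the Fisher matrix is more than a local quantity. Together with $\beta$ and $\Delta$, it bounds every distant ambiguity, gives the noise level at which the spikes can be resolved, and gives the error below that level. The reason is that the orthogonal complement of the signal space has a basis that is linear in the Prony polynomial, and that division by a zero is stable at any spacing.

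Some questions remain open. Under Gaussian noise, the sufficient and necessary conditions differ by the factor $\sqrt{(1+\theta)D}$. We have not shown that its dependence on $K$ or $\theta$ is necessary. Theorem~\ref{thm:alg} needs a further polynomial factor, which may come from the initialization alone. Convexity is established in Prony coordinates, so the results do not describe plain gradient descent on the locations. Finally, the proofs need a spectrum without zeros on the sampling grid, and they rely on factorization in one variable. Irregular sampling and higher dimensions will require other tools.

\appendix

\section{Prior Art on Polynomial and Gaussian Inequalities}

\paragraph{Hardy's inequality \cite[Theorem~332]{HLP}.} For $w_i>0$ and $x_i\ge0$,
\begin{equation}\label{eq:hardy}
\sum_{i\le n}w_i\Big(\frac{\sum_{l\le i}x_l}{\sum_{l\le i}w_l}\Big)^2\le4\sum_{i\le n}\frac{x_i^2}{w_i}.
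\end{equation}

\paragraph{Hal\'asz's lemma (see \cite{Tur}).} For each integer $r\ge1$ there is a polynomial $h$ of degree at most $r$ with $h(0)=1$, $h(1)=0$ and $|h|\le e^{2/r}$ on the unit circle.

\paragraph{Gaussian concentration \cite[Chapters~3, 4 and~6]{Ver}.} Let $Z$ have independent $\mathcal{CN}(0,\sigma^2)$ entries, and let $E=ZZ^*-L\sigma^2I$. Fix an $r$-dimensional subspace $\mathcal S\subset\C^{N\times L}$, a matrix $\Theta\in\C^{N\times N}$, and $x\ge1$. Each of the following holds with probability at least $1-e^{-x}$:
\begin{gather}
|\langle Z,S\rangle|\le C\sigma\sqrt{r+x}\,\|S\|_\F\quad\text{for all }S\in\mathcal S,\label{eq:lin}\\
|\tr(\Theta E)|\le C\sigma^2\big(\sqrt{Lx}\,\|\Theta\|_\F+x\|\Theta\|\big),\label{eq:hw}\\
\|E\|\le C\sigma^2\big(N+x+\sqrt{L(N+x)}\big)\quad\text{and}\quad\|ZP_X\|\le C\sigma\sqrt{N+x}.\label{eq:opnorm}
\end{gather}

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

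We apply \eqref{eq:lin}--\eqref{eq:opnorm} to at most $e^{CD}$ fixed objects, with $x$ a sufficiently large multiple of $D$. All these bounds hold together with probability $1-\delta$. Since $K\le D$, they include the crude estimates
\begin{equation}\label{eq:crude}
\|ZP_X\|_\F\le C\sigma\sqrt{ND},\qquad\|E\|\le C\sigma^2N(D+\sqrt{LD}).
\end{equation}
Every projection in \eqref{eq:level} has rank $N-K$. The difference of two of them is traceless and has rank at most $2K$. In particular, $ZZ^*$ may be replaced by $E$ in $\mathcal E$. Put $\epsilon=N^{-2}$.

\emph{The complex ball.} Take an $\epsilon\mu$-net of $\mathcal B$ in the norm $\|\cdot\|_J$, of size at most $(C/\epsilon)^{2K}$. At each net point, \eqref{eq:lip}, \eqref{eq:lin} and \eqref{eq:hw} give
\[
|\mathcal E(\Pi(v))|\le C\sigma\sqrt D\,\mu+C\sigma^2(\sqrt{KLD}+D).
\]
By \eqref{eq:lip}, moving to the nearest net point changes $\mathcal E$ by at most $C\epsilon\mu\|ZP_X\|_\F+CK\epsilon\|E\|$. By \eqref{eq:crude}, this obeys the same bound.

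\emph{The whole torus.} Take a net of $[0,2\pi]^K$ with $\ell_1$-mesh $\epsilon/(8\beta)$, of size at most $(CK\beta/\epsilon)^K$. Given $\gamma$, let $\gamma'$ be the nearest net point and put $\vartheta=\gamma-\gamma'$. Entries may repeat. Multiplication by $p_\gamma/p_{\gamma'}$ maps the range of $P_{\gamma'}^\perp$ onto the range of $P_\gamma^\perp$. It is the composition of the multiplications by
\[
\cos\frac{\vartheta_k}2-\sin\frac{\vartheta_k}2\,\cot\frac{t-\gamma_k'}2,\qquad k\in[K],
\]
and the $k$th of these acts on functions that vanish at $\gamma_k'$. By Lemma~\ref{lem:div}, it moves a vector by at most $2\beta|\vartheta_k|$ times its norm.

Let $V$ be an orthonormal basis of the range of $P_{\gamma'}^\perp$, and let $B$ be its image. Then $\|B-V\|\le e^{\epsilon/4}-1\le\epsilon$. From $P_\gamma^\perp=B(B^*B)^{-1}B^*$ we get $\|P_\gamma^\perp-P_{\gamma'}^\perp\|\le C\epsilon$. As above, the term of $\mathcal E(P^\perp_\gamma)$ that is quadratic in $Z$ is at most $C\sigma^2(\sqrt{KLD}+D)$.

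For the linear terms, the same formula gives
\[
P_\gamma^\perp Y_0=VB^*Y_0+S,\qquad S=SP_X,\qquad\|S\|_\F\le C\epsilon\|P_\gamma^\perp Y_0\|_\F .
\]
The matrix $B$ is linear in $p_\gamma\in\mathcal Q$. So $VB^*Y_0$ lies in a subspace of dimension at most $K+1$ that depends only on $\gamma'$. Apply \eqref{eq:lin} to this subspace and \eqref{eq:crude} to $S$. The result is $|\langle Z,P_\gamma^\perp Y_0\rangle|\le C\sigma\sqrt D\,\|P_\gamma^\perp Y_0\|_\F$, which completes \eqref{eq:level}. \qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

\emph{A pointwise bound.} Let $y_i=\sum_{k\le K}(\alpha_k+\alpha_k'i)z_k^i$, $i\in[N]$, with $|z_k|=1$ and $N\ge64K^2$. We claim that
\begin{equation}\label{eq:nik}
|y_i|^2\le128K^2\|y\|_2^2/N .
\end{equation}
This is a discrete form of a known inequality, and the argument through Hal\'asz's lemma is also known; see \cite{Erd} and its references. Take $r=\lfloor(N-1)/(4K)\rfloor\ge N/(8K)\ge8K$ in that lemma, and let $\Psi(z)=\prod_kh(z/z_k)^2=\sum_j\Psi_jz^j$. Then $\Psi_0=1$, and $\sum_j\Psi_jy_{i+j}=0$ for $i\le(N+1)/2$. Parseval's identity gives
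\[
\sum_{j\ge1}|\Psi_j|^2\le e^{8K/r}-1\le128K^2/N .
\]
The Cauchy--Schwarz inequality proves \eqref{eq:nik} for these $i$. Reversing the sequence handles the others.

\emph{The information.} Let $\widetilde A=g_{\min}\diag(g_i)^{-1}A_\tau$. For real $v$, the number $\|v\|_{J'}^2$ is the average over the $n$ windows of
\[
\min_{W\in\C^{K\times L}}\big\|\big(\Lambda\widetilde A\diag(v)X-\widetilde AW\big)\big|_{\text{window}}\big\|_\F^2 .
\]
Indeed, recentering the frequencies of a window adds a multiple of the identity to $\Lambda$, which is absorbed in $W$. A window omits $n-1<N/(256K^2)$ rows. If $n\ge2$, then \eqref{eq:nik} applies to each column, so the omitted rows carry at most half of its energy. Restoring the weights costs a factor of at most $\chi^2$. Hence $\|v\|_{J'}^2\ge\|v\|_J^2/(2\chi^2)$.

\emph{The division operator.} Multiplication by $e^{\jj(n-1)t/2}$ embeds $\mathcal T_{N-n+1}$ in $\mathcal T_N$. It preserves zeros, commutes with multiplication by $\phi_k$, and changes ratios of norms by at most a factor $\chi$. Hence $\|M_v'\|\le\chi\|M_v\|$.

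\emph{The noise.} Let $\widetilde E=g_{\min}^2\diag(g_i)^{-1}E\diag(\bar g_i)^{-1}$, and let $S$ be the cyclic shift on $\C^N$. Then $Z'Z'^*-\Sigma$ is a principal submatrix of $n^{-1}\sum_{j=0}^{n-1}S^j\widetilde ES^{-j}$. In the discrete Fourier basis, this averaging multiplies the $(i,l)$ entry of $\widetilde E$ by a number of modulus at most $\min\{1,N/(2n|i-l|)\}$, where $|i-l|$ is the cyclic distance. These moduli have row and column sums at most $C(N/n)\log(2N)\le CK^2t_\delta$.

By \eqref{eq:hw}, with probability $1-\delta/2$ all entries of $\widetilde E$ in that basis are at most $C\sigma^2(\sqrt{Lt_\delta}+t_\delta)$. The Schur test gives $\|Z'Z'^*-\Sigma\|\le\zeta^2$.

Finally, write $P_{X'}=VV^*$, where $V$ has at most $K$ orthonormal columns. Each row of $Z'$ has independent entries of variance at most $\sigma^2/n$. So each entry of $Z'V$ is Gaussian with variance at most $\sigma^2/n$. A union bound gives $\|Z'P_{X'}\|_\F^2\le C\sigma^2(N/n)Kt_\delta\le\zeta^2$ with probability $1-\delta/2$. \qed

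\begin{thebibliography}{99}\footnotesize
\bibitem{BGY} D. Batenkov, G. Goldman and Y. Yomdin, Super-resolution of near-colliding point sources, \emph{Inf. Inference} 10 (2021).
\bibitem{BM} Y. Bresler and A. Macovski, Exact maximum likelihood parameter estimation of superimposed exponential signals in noise, \emph{IEEE Trans. Acoust. Speech Signal Process.} 34 (1986).
\bibitem{Cif} D. Cifuentes, A convex relaxation to compute the nearest structured rank deficient matrix, \emph{SIAM J. Matrix Anal. Appl.} 42 (2021).
\bibitem{Erd} T. Erd\'elyi, Inequalities for exponential sums, \emph{Sb. Math.} 208 (2017).
\bibitem{FL} A. Fannjiang and W. Li, Multidimensional Gradient-MUSIC: a global nonconvex optimization framework for optimal resolution, arXiv:2603.27379 (2026).
\bibitem{FC} M. Ferreira Da Costa and Y. Chi, Local geometry of nonconvex spike deconvolution from low-pass measurements, \emph{IEEE J. Sel. Areas Inf. Theory} 4 (2023).
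\bibitem{GP} G. H. Golub and V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, \emph{SIAM J. Numer. Anal.} 10 (1973).
\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.
\bibitem{KFL} M. Kalra, M. Ferreira Da Costa and K. Lee, Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection, arXiv:2607.09593 (2026).
\bibitem{Lee} H. B. Lee, The Cram\'er--Rao bound on frequency estimates of signals closely spaced in frequency, \emph{IEEE Trans. Signal Process.} 40 (1992).
\bibitem{LT} Q. Li and G. Tang, Approximate support recovery of atomic line spectral estimation: a tale of resolution and precision, \emph{Appl. Comput. Harmon. Anal.} 48 (2020).
\bibitem{LZGL} W. Li, Z. Zhu, W. Gao and W. Liao, Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation, \emph{IEEE Trans. Signal Process.} 70 (2022).
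\bibitem{LZ} P. Liu and H. Zhang, A theory of computational resolution limit for line spectral estimation, \emph{IEEE Trans. Inf. Theory} 67 (2021).
\bibitem{MFP} S. Michelena, M. Ferreira Da Costa and J. Picheral, Local geometry of least squares for unmixing signals with parameter-dependent dictionaries, arXiv:2605.00585 (2026).
\bibitem{RB} D. C. Rife and R. R. Boorstyn, Single-tone parameter estimation from discrete-time observations, \emph{IEEE Trans. Inf. Theory} 20 (1974).
\bibitem{SWK} T.-J. Shan, M. Wax and T. Kailath, On spatial smoothing for direction-of-arrival estimation of coherent signals, \emph{IEEE Trans. Acoust. Speech Signal Process.} 33 (1985).
\bibitem{Smith} S. T. Smith, Statistical resolution limits and the complexified Cram\'er--Rao bound, \emph{IEEE Trans. Signal Process.} 53 (2005).
\bibitem{Spo} V. Spokoiny, Parametric estimation. Finite sample theory, \emph{Ann. Statist.} 40 (2012).
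\bibitem{StN} D. Starer and A. Nehorai, Newton algorithms for conditional and unconditional maximum likelihood estimation of the parameters of exponential signals in noise, \emph{IEEE Trans. Signal Process.} 40 (1992).
\bibitem{SN89} P. Stoica and A. Nehorai, MUSIC, maximum likelihood, and Cram\'er--Rao bound, \emph{IEEE Trans. Acoust. Speech Signal Process.} 37 (1989).
\bibitem{SN90} P. Stoica and A. Nehorai, Performance study of conditional and unconditional direction-of-arrival estimation, \emph{IEEE Trans. Acoust. Speech Signal Process.} 38 (1990).
\bibitem{TA} Y. Traonmilin and J.-F. Aujol, The basins of attraction of the global minimizers of the non-convex sparse spike estimation problem, \emph{Inverse Problems} 36 (2020).
\bibitem{Tur} P. Tur\'an, \emph{On a New Method of Analysis and Its Applications}, Wiley, 1984.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
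\bibitem{WLJC} C. Wen, J. Lu, Q. Jiang and C. K. Chui, Fisher information and the minimum mean-square error for locating closely spaced point sources, arXiv:2610.32018 (2026).
\end{thebibliography}

\end{document}
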